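# When Communication Slows Gradient Tracking Down: Exact Rates on Individual Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient tracking methods differ in which quantities they communicate and in how many communication steps they perform per iteration. The known rate bounds improve with both kinds of communication. We ask whether the true rates, on a fixed problem and with a fixed step size, do the same. We show that they do the opposite. For positive semidefinite mixing matrices and step sizes below an explicit threshold, more communication never improves the asymptotic rate and generically worsens it, on every problem and network. In this range the methods are at least as fast as centralized gradient descent and at most twice as fast. The threshold is asymptotically sharp. Just beyond it, we construct two-node quadratic problems with condition number $\kappa$ on which unmodified gradient tracking has rate $1-\Theta(\kappa^{-1/2})$ with one communication step, but rate at best $1-O(\kappa^{-1})$ with two or more, however the step size is tuned. No problem on a network of fixed size admits a better order than $\kappa^{-1/2}$. For small step sizes, the reversal extends to multiple computation steps.

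## 1 Introduction

Suppose that the $n\ge2$ nodes of a connected network cooperate to solve

$$
\min_{x\in\mathbb R^d}\ f(x)=\frac1n\sum_{i=1}^n f_i(x),
$$

where only node $i$ has access to $f_i$. In a gradient tracking method, each node keeps estimates of the solution and of the average gradient, and mixes them with those of its neighbors.

Berahas, Bollapragada and Gupta [2] place these methods in one framework, GTA, with $n_c$ communication steps and $n_g$ computation steps per iteration. Its special cases GTA-1, GTA-2 and GTA-3 apply the mixing matrix to successively more terms of the update. The analysis in [2] bounds the errors by the powers of a $3\times3$ matrix. For a common step size, the spectral radius of that matrix decreases from GTA-1 to GTA-2 to GTA-3, and decreases with $n_c$. Centralized gradient descent appears as the performance that enough communication can recover.

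These statements compare upper bounds. We ask the corresponding question about the algorithms themselves.

> *Fix the functions, the network and the step size. How does the true rate depend on the amount of communication, and can it be better than the rate of gradient descent?*

One might expect the answer to vary from problem to problem. We show that, over a wide range of step sizes, all problems obey one ordering, which is the reverse of the ordering of the bounds. We then determine how large the effect can be.

### 1.1 Literature Review

For $n_c=n_g=1$, the three methods are DIGing [10], the gradient form of NEXT [4], and Aug-DGM [17]. Most analyses give upper bounds over a class of problems; see, e.g., [2, 8, 9, 10], and [15, 16] for local steps. The comparisons in [2, 9] favor GTA-3 over GTA-1.

Two recent works study exact rates. Tian, Chai and Xu [12] find the optimally tuned worst-case rates of DIGing and Aug-DGM, and show that Aug-DGM is better in that sense. For these two methods, the function $G$ used below is their transfer function, up to normalization. Wang et al. [14] study the same spectral radius as we do, for GTA-2 on scalar quadratics. They compute it for complete graphs and for equal curvatures, and otherwise bound it by treating heterogeneity as an adverse perturbation. We determine the sign of the effect of heterogeneity, and find it favorable. Our results do not contradict these bounds or worst-case comparisons.

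Chen, Wang and Wang [3] design a decentralized method that needs fewer iterations than gradient descent on heterogeneous data. Here the algorithms are the standard ones, with one common constant step size. To our knowledge, neither a problem-by-problem ordering of their rates nor the order of their best-case rate was known.

Two ideas come from the theory of damped vibrations. Minimax descriptions of real eigenvalues of symmetric pencils go back to Duffin [6]. Veselić [13] showed that rank-one damping can place all eigenvalues of a suitable system at one point. Our construction adapts this idea using rational approximation, as is done for absorbing boundary conditions [5].

### 1.2 Contributions

1. We prove that the true rates worsen from GTA-1 to GTA-2 to GTA-3 to gradient descent, and worsen with $n_c$, under explicit step size conditions (Theorem 4). The local Hessians need not commute or be positive semidefinite.
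2. For convex local functions, we find the exact range of locally stable step sizes (Theorem 5). We also bound the speedup at every step size (Theorem 6).
3. We extend the reversal to every $n_g$ for small step sizes (Theorem 7).
4. We construct problems on which each method attains a rate $1-\Theta(\kappa^{-1/2})$ and loses it when a second communication step is added (Theorem 9).

### 1.3 Notation

Vectors $\mathbf x,\mathbf y\in\mathbb R^{nd}$ stack the local variables, and $\nabla\mathbf f(\mathbf x)$ stacks the gradients $\nabla f_i(x_i)$. The averaging projection is $J=\frac1n1_n1_n^T\otimes I_d$. Norms are Euclidean or spectral, $\preceq$ is the semidefinite order, and $0^0=1$.

The mixing matrix $W$ is symmetric and doubly stochastic, with eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n$. We set

$$
\beta=\lambda_2,\qquad Z=W^{n_c}\otimes I_d,\qquad v_l=\lambda_l^{n_c},\qquad \gamma_l=1-v_l,\qquad \gamma=\gamma_2=1-\beta^{n_c}.
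$$

An orthonormal eigenbasis of $W$ splits $\mathbb C^{nd}$ into $n$ subspaces of dimension $d$, which we call *modes*. The first mode is the range of $J$.

### 1.4 Paper Organization

Section 2 recalls the methods and defines their rate. Section 3 treats multiple communication steps, then multiple computation steps, and then weakly connected networks. Section 4 gives a numerical example, and Section 5 concludes.

## 2 Gradient Tracking Algorithmic Framework

The algorithm of [2] starts from any $\mathbf x_{0,1}$, with $\mathbf y_{0,1}=\nabla\mathbf f(\mathbf x_{0,1})$. Outer iteration $k$ first performs, for $j=1,\dots,n_g-1$, the local steps

$$
\mathbf x_{k,j+1}=\mathbf x_{k,j}-\alpha\mathbf y_{k,j},\qquad
\mathbf y_{k,j+1}=\mathbf y_{k,j}+\nabla\mathbf f(\mathbf x_{k,j+1})-\nabla\mathbf f(\mathbf x_{k,j}).
$$

It then communicates:

$$
\begin{aligned}
\mathbf x_{k+1,1}&=Z\mathbf x_{k,n_g}-\alpha Z_2\mathbf y_{k,n_g},\\
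\mathbf y_{k+1,1}&=Z\mathbf y_{k,n_g}+Z_4\big(\nabla\mathbf f(\mathbf x_{k+1,1})-\nabla\mathbf f(\mathbf x_{k,n_g})\big).
\end{aligned}
$$

Table 1 defines GTA-$p$ for $p=1,2,3$. In each case $Z_2Z_4=Z^{p-1}$.

**Table 1.** The three communication strategies.

| Method | $Z_2$ | $Z_4$ | Name when $n_c=n_g=1$ |
|---|---|---|---|
| GTA-1 | $I$ | $I$ | DIGing |
| GTA-2 | $Z$ | $I$ | NEXT |
| GTA-3 | $Z$ | $Z$ | Aug-DGM |

The following assumption is in force throughout.

**Assumption 1.** *The matrix $W$ is positive semidefinite. Each $f_i$ is twice continuously differentiable near the minimizer $x^*$ of $f$. The Hessians $H_i=\nabla^2f_i(x^*)$ satisfy $\|H_i\|\le L$, and $\bar H=\frac1n\sum_iH_i$ is positive definite.*

Let $\mu$ and $\bar L$ be the smallest and largest eigenvalues of $\bar H$. We write

$$
H=\operatorname{diag}(H_1,\dots,H_n),\qquad \kappa=L/\mu,\qquad a=\alpha\mu,\qquad b=\alpha L .
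$$

If the $f_i$ are convex, then $H\succeq0$. If a mixing matrix has negative eigenvalues, our results apply to its square, that is, to even numbers of communication steps.

An outer iteration preserves the identity $J\mathbf y=J\nabla\mathbf f(\mathbf x)$ and fixes $(1_n\otimes x^*,0)$. Let $M$ be its Jacobian at this point, restricted to the tangent space

$$
\mathcal T=\{(\mathbf x,\mathbf y):J\mathbf y=JH\mathbf x\},\qquad \dim\mathcal T=(2n-1)d .
$$

The **rate** $\rho_p(n_c,n_g)$ of GTA-$p$ is the spectral radius of $M$. We write $\rho_p(n_c)$ when $n_g=1$.

If the rate is less than one, the fixed point is locally attracting, and the rate equals the supremum of $\limsup_k\|\text{error}_k\|^{1/k}$ over trajectories converging to it [11, §10.1]. For quadratics this holds globally. Smaller rates are better. Gradient descent on $f$ with $\alpha\le1/L$ has rate $1-\alpha\mu$.

## 3 Convergence Analysis

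We write the eigenvalues of $M$ as $1-s_j$ and call the numbers $s_j$ the *roots*. The analysis locates the root that determines the rate and follows it as communication is added.

### 3.1 GTA with multiple communication ($n_c\ge1$, $n_g=1$)

Throughout this subsection $n_g=1$. Define

$$
G(s)=sZ^{p-1}\big((1-s)I-Z\big)^{-2}.
$$

This matrix acts as $1/s$ on the first mode, and as

$$
\psi_l(s)=\frac{s\,v_l^{p-1}}{(\gamma_l-s)^2}
$$

on mode $l\ge2$. We also set $\chi(s)=s\psi_2(s)$, so that $\chi'(s)=2v_2^{p-1}\gamma s/(\gamma-s)^3$.

**Lemma 1.** *The roots satisfy*

$$
\prod_j(s_j-s)=(-s)^d\prod_{l\ge2}(\gamma_l-s)^{2d}\,\det\big(I-\alpha G(s)H\big). \tag{1}
$$

*Moreover, $\prod_js_j=\det(\alpha\bar H)\prod_{l\ge2}\gamma_l^{2d}>0$.*

*Proof.* The linearized iteration is $\mathbf x^+=Z\mathbf x-\alpha Z_2\mathbf y$, $\ \mathbf y^+-Z_4H\mathbf x^+=Z\mathbf y-Z_4H\mathbf x$. At $z=1-s$, its characteristic polynomial on $\mathbb R^{2nd}$ is

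$$
\det\begin{bmatrix}zI-Z&\alpha Z_2\\ sZ_4H&zI-Z\end{bmatrix}=\det(zI-Z)^2\det\big(I-\alpha G(s)H\big),
$$

by a Schur complement. The iteration conserves $J(\mathbf y-H\mathbf x)$. Restricting to $\mathcal T$ therefore removes a factor $(z-1)^d$, which gives (1). As $s\to0$,

$$
(-s)^d\det(I-\alpha GH)=\det\big((I-J-sJ)(I-\alpha GH)\big)\to\det(I-J+\alpha JH)=\det(\alpha\bar H).\qquad\square
$$

Suppose $H\succeq0$, and let $B=(\alpha H)^{1/2}$. For every root $s\notin\{\gamma_2,\dots,\gamma_n\}$ there is a unit vector $u$ with $BG(s)Bu=u$. Let $c_l$ be the squared norm of the component of $Bu$ in mode $l$. Then $\sum_lc_l\le b$ and

$$
1=\frac{c_1}{s}+\sum_{l\ge2}c_l\psi_l(s),\qquad c_l\ge0. \tag{2}
$$

Equation (2) has no negative solution. The next lemma controls its nonreal solutions.

**Lemma 2.** *Let $0<\sigma<\gamma$. If a nonreal $s$ with $|1-s|>1-\sigma$ satisfies an equation of the form (2), then $\chi'(\sigma)\sum_{l\ge2}c_l>1$.*

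*Proof.* Put $t_l=s/(\gamma_l-s)=\gamma_l/(\gamma_l-s)-1$. Then (2) reads $s=c_1+\sum_{l\ge2}c_lv_l^{p-1}t_l^2$. Since $|\gamma_l-s|\ge|1-s|-v_l>\gamma_l-\sigma$, we have

$$
\operatorname{Re}t_l<\frac{\sigma}{\gamma_l-\sigma},\qquad
0<\frac{\operatorname{Im}t_l}{\operatorname{Im}s}=\frac{\gamma_l}{|\gamma_l-s|^2}<\frac{\gamma_l}{(\gamma_l-\sigma)^2}.
$$

Taking imaginary parts of the equation and dividing by $\operatorname{Im}s$ gives

$$
1<\sum_{l\ge2}c_lv_l^{p-1}\frac{2\sigma\gamma_l}{(\gamma_l-\sigma)^3}\le\chi'(\sigma)\sum_{l\ge2}c_l,
$$

where the last step uses $v_l\le v_2$ and $\gamma_l\ge\gamma$. $\square$

For $0<s<\gamma$ we have $G(s)\succeq0$. Let $\nu_1(s)\ge\dots\ge\nu_{nd}(s)$ be the eigenvalues of the symmetric matrix

$$
N(s)=\alpha\,G(s)^{1/2}HG(s)^{1/2}.
$$

By (1), such an $s$ is a root exactly when some $\nu_j(s)$ equals one. The compression of $N(s)$ to the first mode is $\alpha\bar H/s$. Its compression to $\ker J$ has norm at most $b\psi_2(s)$. Cauchy interlacing therefore gives

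$$
\nu_d(s)\ge a/s,\qquad \nu_{d+1}(s)\le b\psi_2(s). \tag{3}
$$

We now identify the relevant root as the first point where $\nu_d$ reaches one.

**Lemma 3.** *Suppose one of the following holds:*

- *(A) $H\succeq0$, and $a+b\chi(\sigma)\le\sigma$ for some $\sigma\in(0,\gamma)$;*
- *(B) $5b\le\gamma$.*

*Then $s_*=\min\{s\in(0,\gamma):\nu_d(s)\le1\}$ exists, is a root, and lies in $[a,2a]$. In particular, $\rho_p(n_c)\ge1-2a$. Every root $s$ with $|1-s|>1-s_*$ is real and exceeds $2-s_*$.*

*Condition (A) holds whenever $H\succeq0$ and $2(a+\sqrt{ab})\le\gamma$.*

*Proof.* For the last claim take $\sigma=2a$, for which $b\chi(2a)\le4a^2b/(4ab)=a$.

For the other claims, it suffices to find $\sigma\in(0,\gamma)$ with $\sigma\le2a$ such that

1. $\nu_d(\sigma)\le1$ and $b\psi_2(\sigma)<1$;
2. no root is negative, and no nonreal root has $|1-s|>1-\sigma$.

Indeed, continuity and (3) then give $s_*\in[a,\sigma]$ and $\nu_d(s_*)=1$. Since $\psi_2$ is nondecreasing on $(0,\gamma)$, we have $\nu_d>1>\nu_{d+1}$ on $(0,s_*)$. This interval therefore contains no root, and zero is not a root by Lemma 1.

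*Case (A).* Let $\sigma$ be the smallest positive solution of $a+b\chi(\sigma)=\sigma$. Because this is a first crossing, $b\chi'(\sigma)\le1$. Hence $b\chi(\sigma)\le b\sigma\chi'(\sigma)/2\le\sigma/2$, and so $\sigma\le2a$. Also $b\psi_2(\sigma)=1-a/\sigma<1$.

The matrix $N(\sigma)$ has the same eigenvalues as $BG(\sigma)B$, and

$$
BG(\sigma)B\preceq BJB/\sigma+b\psi_2(\sigma)I .
$$

The $d$th largest eigenvalue of $BJB$ is $a$, so $\nu_d(\sigma)\le a/\sigma+b\psi_2(\sigma)=1$. Property 2 follows from (2) and Lemma 2.

*Case (B).* Take $\sigma=2a$, so that $\sigma\le2b$ and $\gamma-\sigma\ge3b$. Write $N(\sigma)$ in blocks along the range and kernel of $J$. The first diagonal block has smallest eigenvalue $1/2$. The second has norm at most $b\psi_2(\sigma)\le2/9$. The off-diagonal block has norm at most $b/(\gamma-\sigma)\le1/3$. Weyl's inequality gives $\nu_d(\sigma)\le5/6$, which proves property 1.

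For $s<0$, split $\alpha(-G(s))^{1/2}H(-G(s))^{1/2}$ in the same way. The first diagonal block is positive definite, and the other blocks have norm at most $b/\gamma\le1/5$. Thus $-1$ is not an eigenvalue, and $s$ is not a root.

Finally, suppose $s$ is a nonreal root with $|1-s|>1-\sigma$. Then $|\gamma_l-s|>3\gamma_l/5$ for $l\ge2$. Choose $\mathbf x\ne0$ with $\mathbf x=G(s)g$, where $g=\alpha H\mathbf x$. Let $g_l$ be the component of $g$ in mode $l$. The number $g^*G(s)g=\alpha\mathbf x^*H\mathbf x$ is real, so

$$
\frac{\|g_1\|^2}{|s|^2}=\sum_{l\ge2}\|g_l\|^2v_l^{p-1}\frac{\gamma_l^2-|s|^2}{|\gamma_l-s|^4}.
$$

Substitute this into $\|\mathbf x\|^2=\|g_1\|^2/|s|^2+\sum_{l\ge2}|\psi_l(s)|^2\|g_l\|^2$ and use $0\le v_l\le1$. We obtain

$$
\|\mathbf x\|^2\le\sum_{l\ge2}\frac{\gamma_l^2\|g_l\|^2}{|\gamma_l-s|^4}\le\Big(\frac53\Big)^4\frac{b^2}{\gamma^2}\|\mathbf x\|^2\le\frac{25}{81}\|\mathbf x\|^2,
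$$

a contradiction. $\square$

Gradient descent corresponds to $G(s)=J/s$. The network adds a positive semidefinite term, which increases $s_*$, and communication shrinks that term. This leads to the first main result.

**Theorem 4.** *Suppose $n_g=1$ and one of the following holds:*

$$
\text{(a)}\ \ H\succeq0\ \text{ and }\ \alpha\le\min\Big\{\frac1{5L},\ \frac{1-\beta^{n_c}}{2(\mu+\sqrt{\mu L})}\Big\};
\qquad
\text{(b)}\ \ \alpha\le\frac{1-\beta^{n_c}}{5L}.
$$

*Then*

$$
1-2\alpha\mu\le\rho_1(n_c)\le\rho_2(n_c)\le\rho_3(n_c)\le1-\alpha\mu, \tag{4}
$$

$$
\rho_p(n_c)\le\rho_p(n_c+1),\qquad p=1,2,3. \tag{5}
$$

*Suppose also that $W\succ0$ and that no $u\ne0$ and $\lambda$ satisfy $H_iu=\lambda u$ for all $i$. Then all these inequalities are strict, except possibly the first in (4).*

*For the assertions involving only GTA-2 and GTA-3, the term $1/(5L)$ in (a) may be replaced by $1/L$.*

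*Proof.* Lemma 3 applies. To conclude that $\rho_p(n_c)=1-s_*$, we must exclude roots $s=1+r$ with $r>1-2a$. At such a point the eigenvalues of $G(s)$ are $(1+r)v_l^{p-1}/(r+v_l)^2$.

- If $b\le1/5$, then $r>3/5$ and $\|G(s)\|\le(1+r)/r^2<5$.
- Under the relaxed form of (a) with $p\ge2$, we have $b\le1$ and $4a\le\gamma\le1$. Then $r>1/2$ and $\|G(s)\|\le(1+r)/(4r)<1$.

In both cases $\|\alpha G(s)H\|<1$, so $s$ is not a root. Hence $\rho_p(n_c)=1-s_*\in[1-2a,1-a]$.

Now increase either $p$ or $n_c$ by one, and mark the new quantities with a hat. The hypotheses still hold. Evaluate all matrices at $s_*$. The function $v^{p-1}/(1-s_*-v)^2$ is increasing in $v\in[0,1-s_*)$ and nonincreasing in $p$, so $0\le\hat\psi_l\le\psi_l$. Therefore

$$
\hat N=TNT,
$$

where $T$ is the identity on the first mode and the scalar $(\hat\psi_l/\psi_l)^{1/2}\le1$ on mode $l\ge2$, with $0/0=0$.

Suppose $\hat\nu_d(s_*)>1$. Then

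$$
(T\mathbf x)^TN(T\mathbf x)>\|\mathbf x\|^2\ge\|T\mathbf x\|^2
$$

for all nonzero $\mathbf x$ in some $d$-dimensional subspace. The map $T$ is injective on that subspace, so $\nu_d(s_*)>1$, which is false. Thus $\hat s_*\le s_*$, proving (4) and (5).

For strictness, let $W\succ0$. Then $\|T\mathbf x\|<\|\mathbf x\|$ unless $\mathbf x=J\mathbf x$. If $\hat s_*=s_*$, then $\mathbf x^T\hat N\mathbf x\ge\|\mathbf x\|^2$ on a $d$-dimensional subspace. Its image under $T$ has dimension $d$, so it meets the span of the eigenvectors of $N$ belonging to $\nu_d,\dots,\nu_{nd}$. For a corresponding $\mathbf x\ne0$,

$$
\|\mathbf x\|^2\le(T\mathbf x)^TN(T\mathbf x)\le\|T\mathbf x\|^2\le\|\mathbf x\|^2 .
$$

Equality forces $\mathbf x=T\mathbf x=1_n\otimes u$ and $N\mathbf x=\mathbf x$. Since $G(s_*)$ is invertible, this gives $\alpha H_iu=s_*u$ for all $i$, which was excluded. Finally, $\rho_3(n_c)<\rho_3(n_c+1)\le1-a$. $\square$

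**Remark 1.** The step size condition for GTA-1 in [2] implies $\alpha L<(1-\beta^{n_c})/\sqrt{\kappa+1}$, because $\sqrt{1+x}-1\le\sqrt x$. For $\kappa\ge24$, condition (b) therefore covers every step size at which [2] certifies all three methods with $n_g=1$.

**Remark 2.** On quadratics, the rates in Theorem 4 are attained from almost every $\mathbf x_{0,1}$ under the prescribed initialization of $\mathbf y_{0,1}$.

To see this, write a nonzero left eigenfunctional for $z=1-s_*$ as $\zeta^T\mathbf x+\eta^T(\mathbf y-Z_4H\mathbf x)$. Comparing coefficients of $\mathbf y$ gives $(Z-zI)\eta=\alpha Z_2\zeta$. If the functional were constant on the initial states, then $\zeta=-H\omega$ with $\omega=(I-Z_4)\eta$. For $p\le2$ we have $\omega=0$. For $p=3$,

$$
\omega=\alpha(I-Z)Z(zI-Z)^{-1}H\omega .
$$

This operator has norm at most $b\gamma(1-\gamma)/(\gamma-s_*)$. The norm is less than one: use $s_*\le\gamma/2$ if $b\le1/2$, and $s_*\le\gamma^2/(2b)<\gamma^2$ if $1/2<b\le1$. So again $\omega=0$. In all cases $\zeta=\eta=0$, a contradiction.

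Theorem 4 holds the step size fixed. The next result shows one way in which communication does help: it can make larger step sizes admissible.

**Theorem 5.** *Suppose $n_g=1$ and $H\succeq0$. Then $\rho_p(n_c)<1$ if and only if*

$$
\alpha<\bar\alpha_p(n_c):=\frac{1}{\lambda_{\max}\big(2Z^{p-1}(I+Z)^{-2}H\big)} .
$$

*Moreover, $\bar\alpha_1\le\bar\alpha_2\le\bar\alpha_3\le2/\bar L$. The limits $\bar\alpha_2$ and $\bar\alpha_3$ are nondecreasing in $n_c$, whereas $\bar\alpha_1$ is nonincreasing.*

*Proof.* Lemma 2 with $\sigma\downarrow0$ excludes nonreal roots with $|1-s|\ge1$, and no real root is at most zero. Thus $\rho_p(n_c)\ge1$ exactly when there is a root in $[2,\infty)$. On this interval $BG(s)B$ decreases to zero. A root therefore exists there exactly when $\lambda_{\max}(BG(2)B)\ge1$.

The comparisons follow from $G(2)\succeq J/2$ and from the behavior of $v^{p-1}/(1+v)^2$ on $[0,1]$. This function is nonincreasing in $p$, increasing in $v$ for $p\ge2$, and decreasing in $v$ for $p=1$. $\square$

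We next bound the speedup without restricting the step size.

**Theorem 6.** *Suppose $n_g=1$ and $H\succeq0$. For all $\alpha>0$,*

$$
1-\rho_p(n_c)\le(2n-1)\,\alpha\,\min\big\{d\mu,\ \mu+\sqrt{\mu L}\big\}.
$$

*If $\lambda_2=\lambda_3$, as on uniformly weighted cycles and stars with $n\ge4$, then also $1-\rho_p(n_c)\le2\alpha(\mu+\sqrt{\mu L})$.*

*Proof.* For $r>0$ we have $-G(-r)\succeq J/r$, so (1) gives

$$
\prod_j(s_j+r)\ge\det(rI+\alpha\bar H)\prod_{l\ge2}(\gamma_l+r)^{2d}.
$$

By Lemma 1, the two sides are equal and positive at $r=0$. Comparing logarithmic derivatives there yields

$$
\sum_j\frac1{s_j}\ge\frac1a+\frac{2d}\gamma .
$$

The sum has $(2n-1)d$ terms, so

$$
1-\rho_p(n_c)\le\min_j|s_j|\le(2n-1)\min\{da,\gamma/2\}.
$$

If $\gamma<2(a+\sqrt{ab})$, this proves the first claim. Otherwise Lemma 3 gives the stronger bound $1-\rho_p(n_c)\le2a$.

For the second claim, by the same case distinction it suffices to prove $1-\rho_p(n_c)\le\gamma$. This is trivial if $\beta=0$, and by continuity we may assume $H\succ0$. By (3), $\nu_{d+1}(s)\to0$ as $s\downarrow0$. Compressing $N(s)$ to modes 2 and 3 gives $\nu_{d+1}(s)\ge\alpha\lambda_{\min}(H)\psi_2(s)$, which tends to infinity as $s\uparrow\gamma$. Hence $(0,\gamma)$ contains a root. $\square$

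When $H\succeq0$, we may take $L=\max_i\|H_i\|\le n\bar L$, and a rate below one requires $\alpha<2/\bar L$. Thus, for fixed $n$,

$$
1-\rho_p(n_c)=O\big(\sqrt{\mu/\bar L}\,\big) \tag{6}
$$

uniformly over dimensions, problems, networks and step sizes. Section 3.3 shows that this order is attained.

### 3.2 GTA with multiple communication and computation ($n_c\ge1$, $n_g\ge1$)

The bounds in [2] have the same ordering for every $n_g$. We show that the reversal also persists. Let $D=(I-Z)^\dagger$ be the pseudoinverse of $I-Z$, and define

$$
S_0=\tbinom{n_g-1}{2}Z+(n_g-1)Z_2,\qquad S_2=Z_2+(n_g-1)Z,\qquad S_4=Z_4+(n_g-1)Z,
$$

$$
\Phi=\tbinom{n_g}{3}I+\tbinom{n_g}{2}DS_4+n_gDS_0+n_gD^2S_2S_4 .
$$

**Theorem 7.** *Suppose $\mu$ is a simple eigenvalue of $\bar H$, with unit eigenvector $u$. Let $\mathbf u=1_n\otimes u/\sqrt n$ and $h=(H-\mu I)\mathbf u$. For fixed $p$, $n_c$ and $n_g$, as $\alpha\downarrow0$,*

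$$
\rho_p(n_c,n_g)=(1-\alpha\mu)^{n_g}-\alpha^3\mu\,h^T\Phi h+O(\alpha^4). \tag{7}
$$

*If $W\succ0$ and $h\ne0$, then for all sufficiently small $\alpha>0$,*

$$
\rho_1(n_c,n_g)<\rho_2(n_c,n_g)<\rho_3(n_c,n_g)<(1-\alpha\mu)^{n_g},\qquad
\rho_p(n_c,n_g)<\rho_p(n_c+1,n_g).
$$

*Proof.* Let $P_j=\alpha\sum_{i=0}^{j-1}(I-\alpha H)^i$. The linearized inner loop maps $(\mathbf x,\mathbf y)$ to $(\mathbf x-P_{n_g-1}\mathbf y,\ \mathbf y-HP_{n_g-1}\mathbf y)$. An eigenvector of $M$ with eigenvalue $1-s$ therefore satisfies

$$
((1-s)I-Z)\mathbf x=-U\mathbf y, \tag{8}
$$

$$
((1-s)I-Z)\mathbf y=(Z_4-Z)HP_{n_g-1}\mathbf y-sZ_4H\mathbf x, \tag{9}
$$

where

$$
U=ZP_{n_g-1}+Z_2(P_{n_g}-P_{n_g-1})=\alpha S_2-\alpha^2S_0H+O(\alpha^3).
$$

Let a tilde denote multiplication by $I-J$, and use the coordinates $(J\mathbf x,\tilde{\mathbf x},\tilde{\mathbf y})$ on $\mathcal T$. The matrix $M$ is polynomial in $\alpha$. At $\alpha=0$ it is block diagonal, consisting of the identity on $J\mathbf x$ and a block of spectral radius $\beta^{n_c}<1$. The derivative of the first block at $\alpha=0$ is $-n_g\bar H$.

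By the reduction process for a semisimple eigenvalue [7, §II.2.3], the restriction of $M$ to the invariant subspace of its $d$ eigenvalues near one is analytically similar to $I-\alpha(n_g\bar H+O(\alpha))$. Since $\mu$ is simple, the dominant eigenvalue is real for small $\alpha>0$, and it and its eigenvector are analytic in $\alpha$. With the normalization $\mathbf u^T\mathbf x=1$,

$$
s=n_g\alpha\mu+O(\alpha^2),\qquad \mathbf x=\mathbf u+O(\alpha),\qquad \mathbf y=\mu\mathbf u+O(\alpha).
$$

Note that $Jh=0$. Applying $I-J$ to (9) and then to (8) gives

$$
\tilde{\mathbf y}=-\alpha\mu DS_4h+O(\alpha^2),\qquad
\tilde{\mathbf x}=\alpha^2\mu D(S_0+DS_2S_4)h+O(\alpha^3).
$$

Multiplying (8) by $\mathbf u^T$ gives $s=(P_{n_g}\mathbf u)^T\mathbf y$. Here

$$
P_{n_g}\mathbf u=\frac{1-(1-\alpha\mu)^{n_g}}{\mu}\,\mathbf u-\alpha^2\tbinom{n_g}2h+\alpha^3\tbinom{n_g}3(H+\mu I)h+O(\alpha^4).
$$

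The three inner products needed are

$$
\mathbf u^T\mathbf y=\mathbf u^TH\mathbf x=\mu+h^T\tilde{\mathbf x},\qquad
h^T\mathbf y=h^T\tilde{\mathbf y},\qquad
h^T(H+\mu I)\mathbf y=\mu\|h\|^2+O(\alpha).
$$

Substituting them yields (7).

If $W\succ0$, then on mode $l\ge2$ the matrix $D$ equals $1/(1-v_l)$, and each of $Z_2,Z_4$ equals $1$ or $v_l\in(0,1)$. Every term of $\Phi$ is then nonnegative and nonincreasing in $p$ and $n_c$. The last term is positive and strictly decreasing in both. The inequalities follow from (7). $\square$

### 3.3 Weakly connected network

We return to $n_g=1$ and consider two nodes with

$$
W=\begin{bmatrix}1-\varepsilon/2&\varepsilon/2\\ \varepsilon/2&1-\varepsilon/2\end{bmatrix},\qquad \beta=1-\varepsilon. \tag{10}
$$

The aim is to choose Hessians for which all slow roots coincide. They will come from Gaussian quadrature for the measure in the next lemma. For $K>4$, define

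$$
q(t)=\frac{1-3t}{4t},\qquad \xi(t)=\frac{Kt(1+t)-1}{q(t)} .
$$

**Lemma 8.** *For all large $K$ there exist $t_-\in(0,1/3)$, numbers $0<r_-<r_+\le3K$, and a positive measure $\tau$ on $[r_-,r_+]$ of mass $4K/9-1$, such that*

$$
q(t)=\int\frac{d\tau(r)}{\xi(t)+r}\qquad\text{for }t\text{ near }1/3 .
$$

*Moreover, $\xi(t_-)=-r_-$, the support of $\tau$ accumulates at $r_-$, and $Kr_-\to1$ as $K\to\infty$.*

*Proof.* We have

$$
\xi'(t)=\frac{4(2Kt-6Kt^3-1)}{(1-3t)^2}.
$$

The cubic is negative at $0$ and positive at $1/3$ and $1/2$. It therefore has one negative zero, a zero $t_-\in(0,1/3)$, and a zero $t_+>1/2$. Set $r_\pm=-\xi(t_\pm)$.

Since $2Kt_-\to1$, we get $Kr_-\to1$. The point $t_+$ maximizes $\xi$ on $(1/3,\infty)$, so $r_+\le-\xi(1/2)=3K-4$. On the same interval $-\xi>\frac43(4K/9-1)$, so $r_+>r_-$ for large $K$.

The function $\xi$ maps $(t_-,t_+)$ bijectively onto $(\mathbb R\cup\{\infty\})\setminus[-r_+,-r_-]$. It has a simple pole at $1/3$ and no critical point in this interval. All its critical values are real or infinite, so this inverse branch continues analytically to both open half-planes. At nonreal points the branch takes finite nonreal values.

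Consequently $q$, viewed as a function of $\xi$, is analytic off $[-r_+,-r_-]$, real on the rest of the real axis, and nonreal elsewhere. At infinity, $\xi q\to4K/9-1>0$. Hence $-q$ maps the upper half-plane into itself. The Nevanlinna representation [1, Ch. 3] of such a function, which is analytic off a compact interval and vanishes at infinity, gives $\tau$ with the stated support and mass.

If the support did not accumulate at $r_-$, then $q$ would be meromorphic near $\xi=-r_-$. But as $\xi\downarrow-r_-$, the function $q$ stays bounded while $dq/d\xi=-1/(4t^2\xi'(t))$ is unbounded. This is impossible for a meromorphic function. $\square$

We can now state the second main result. All $o(1)$ terms refer to $\varepsilon\downarrow0$.

**Theorem 9.** *Fix $p\in\{1,2,3\}$ and let $n_g=1$. For all sufficiently small $\varepsilon$ there are convex quadratics $f_1,f_2$ with*

$$
L=1,\qquad \bar L=1-o(1),\qquad \kappa=(9+o(1))\,\varepsilon^{-2},
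$$

*such that the following hold on the network (10).*

*(i) With $\alpha=3/2$ and one communication step,*

$$
\rho_p(1)=1-\frac\varepsilon4=1-\frac{3/4+o(1)}{\sqrt\kappa}.
$$

*(ii) For every $n_c\ge2$, every $\alpha>0$ and every $p'\in\{1,2,3\}$,*

$$
\rho_{p'}(n_c)\ge1-\frac{4\mu}{\bar L}=1-\frac{4+o(1)}{\kappa}.
$$

*(iii) With $\alpha=3/2$, every $p'>p$ has $\rho_{p'}(1)\ge1-3/\kappa$.*

*Proof.* In Steps 1–3 we take $n_c=1$ and $L=1$, and allow any fixed $\alpha=b\in(0,3/2]$.

*Step 1: the functions.* Put $K=b\beta^{p-1}/\varepsilon$ and $s_0=\varepsilon/4$. Let $r_1<\dots<r_m$ and $\omega_1,\dots,\omega_m>0$ be the nodes and weights of the $m$-point Gaussian quadrature rule for $\tau$. The nodes lie in $[r_-,r_+]$, and the rule is exact up to degree $2m-1$ [1, Ch. 1]. Expanding in powers of $1/\xi$ gives

$$
q-\sum_{j=1}^m\frac{\omega_j}{\xi+r_j}=O(\xi^{-2m-1})\qquad(\xi\to\infty). \tag{11}
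$$

By polynomial approximation, the rules converge weakly to $\tau$ as $m\to\infty$. Since the support accumulates at $r_-$, both $r_1$ and $r_2$ tend to $r_-$. Take $m$ large enough that $r_2\le(1+\varepsilon)r_-$. Step 4 may increase $m$ further.

With $R=\operatorname{diag}(r_j)$ and $w=(\sqrt{\omega_j})_j$, define

$$
E=I+R+ww^T,\qquad A=s_0E^{-1/2}RE^{-1/2},\qquad C=bE^{-1}.
$$

Let $d=2m$. For $x',x''\in\mathbb R^m$, set

$$
f_1(x',x'')=\frac1{2b}\big\|A^{1/2}x'+C^{1/2}x''\big\|^2,\qquad
f_2(x',x'')=\frac1{2b}\big\|A^{1/2}x'-C^{1/2}x''\big\|^2 .
$$

We have $R\preceq E$, $\ s_0R+bI\preceq bE$, and $\|E\|\le r_++4K/9<4K$. Therefore

$$
0\prec A\preceq s_0I\prec C,\qquad A+C\preceq bI. \tag{12}
$$

In particular, $\|H_i\|=\|A+C\|/b\le1$ and $\alpha\bar H=\operatorname{diag}(A,C)$.

Evaluate the quotient $s_0x^TRx/x^TEx$ at the first coordinate vector. Evaluate $x^TEx/\|x\|^2$ at a vector orthogonal to $w$ and supported on the first two coordinates. These give

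$$
a=\lambda_{\min}(A)\le\frac{s_0r_1}{1+r_1}=(1+o(1))\frac{\varepsilon^2}{4b},\qquad
1\ge\bar L\ge\frac1{1+r_2}=1-o(1). \tag{13}
$$

*Step 2: factorization.* Write $\psi=\psi_2$. We have $\alpha H_i=B_iB_i^T$, where $B_{1,2}^T=[A^{1/2},\ \pm C^{1/2}]$. Let $\mathcal B=\operatorname{diag}(B_1,B_2)$. The matrix $\mathcal B^TG(s)\mathcal B$ has diagonal blocks $\frac12(1/s+\psi)(A+C)$ and off-diagonal blocks $\frac12(1/s-\psi)(A-C)$. Passing to sums and differences shows that the polynomial (1) equals $F_1F_2$, where

$$
\begin{aligned}
F_1(s)&=s^m(\varepsilon-s)^{2m}\det\big(I-A/s-\psi(s)C\big),\\
F_2(s)&=s^m(\varepsilon-s)^{2m}\det\big(I-C/s-\psi(s)A\big).
\end{aligned}
$$

Each factor is a polynomial of degree $3m$. By (12), for small $\varepsilon$ and all $s\ge7/4$,

$$
A/s+\psi C\prec I\qquad\text{and}\qquad C/s+\psi A\prec I, \tag{14}
$$

because both matrices have norm at most $bs/(s-\varepsilon)^2<1$.

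*Step 3: the roots.* Substitute $t=s/(\varepsilon-s)$. Then $q=s_0/s-1$ and $q\xi=b\psi-1$, and $s=s_0$ corresponds to $t=1/3$. Hence

$$
E^{1/2}(A/s+\psi C-I)E^{1/2}=q(\xi I+R)-ww^T .
$$

The determinant of this matrix is

$$
\prod_{j=1}^m(q\xi+qr_j)\cdot\frac1q\Big(q-\sum_{j=1}^m\frac{\omega_j}{\xi+r_j}\Big).
$$

Both $q$ and $1/\xi$ have simple zeros at $s_0$. By (11), $F_1$ therefore vanishes at $s_0$ to order at least $2m$.

For $s$ slightly above $\varepsilon$ we have $A/s+\psi C\succ I$. By (14), each of the $m$ ordered eigenvalues of this matrix takes the value one in $(\varepsilon,7/4)$. This gives at least $m$ further zeros of $F_1$, counted with multiplicity, and so accounts for all $3m$ zeros. All of them satisfy $|1-s|\le1-s_0$, with equality at $s_0$.

Suppose now that $F_2(s)=0$ and $|1-s|>1-s_0$. Then $s\ne\varepsilon$, and $s\ne0$ by Lemma 1. A unit null vector and (12) give

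$$
1=c_1/s+c_2\psi(s),\qquad c_1>s_0,\quad 0\le c_2\le s_0 .
$$

This is impossible for $s<0$ and for $0<s<s_0$. Real $s>2-s_0$ are excluded by (14). Nonreal $s$ are excluded by Lemma 2 with $\sigma=s_0$, since $s_0\chi'(s_0)\le8/27$. Thus $\rho_p(1)=1-s_0$.

By (13), $s_0>2a$ for small $\varepsilon$. Lemma 3 then forces $2(a+\sqrt{ab})>\varepsilon$. Together with (13), this gives

$$
a=(1+o(1))\frac{\varepsilon^2}{4b}. \tag{15}
$$

*Step 4: adding communication.* Take $b=3/2$. Then (15) gives $\mu=(1+o(1))\varepsilon^2/9$, which proves (i).

For (ii), keep these functions and let $\alpha$ be arbitrary. By Theorem 5 we may assume $\alpha<2/\bar L$. For $n_c\ge2$ we then have

$$
2\alpha(\mu+\sqrt{\mu L})\le\big(\tfrac43+o(1)\big)\varepsilon<2\varepsilon-\varepsilon^2\le1-\beta^{n_c}.
$$

Lemma 3 gives $1-\rho_{p'}(n_c)\le2\alpha\mu\le4\mu/\bar L$.

For (iii), return to $\alpha=3/2$ and $n_c=1$, and let $\sigma=\varepsilon t_-/(1+t_-)$. The identity $\xi(t_-)=-r_-$ can be written as

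$$
\frac{s_0r_-}{1+r_-}+\frac{b\chi(\sigma)}{1+r_-}=\sigma .
$$

Since $r_-=(2/3+o(1))\varepsilon$, we have $\beta<1/(1+r_-)$. By (13) and $r_1\to r_-$, it follows that $a+b\beta\chi(\sigma)<\sigma$ for all large $m$. The function $\chi$ of GTA-$p'$ is at most $\beta$ times that of GTA-$p$. So condition (A) of Lemma 3 holds for GTA-$p'$, and $1-\rho_{p'}(1)\le2a=3/\kappa$. $\square$

Theorem 9 attains the order in (6). On the same problems, optimally tuned gradient descent has rate $1-(2+o(1))/\kappa$.

The construction also shows that the network threshold in Theorem 4(a) is asymptotically sharp. Steps 1–3 with $b=1/5$ give problems for which

$$
\alpha=(1+o(1))\frac{1-\beta}{2(\mu+\sqrt{\mu L})}\qquad\text{and}\qquad\frac{1-\rho_p(1)}{\alpha\mu}\to\infty .
$$

Thus (4) fails if that threshold is multiplied by any constant larger than one.

## 4 Numerical Example

Let $d=1$, $f_1(x)=Lx^2/2$, and $f_i=0$ for $i\ge2$, so that $\mu=L/n$. Take $W=\beta I+(1-\beta)1_n1_n^T/n$. By (1), under the conditions of Theorem 4 the rate is $1-s_*$, where $s_*$ is the smallest positive solution of

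$$
s=a+(b-a)\chi(s). \tag{16}
$$

Table 2 lists the resulting rates for $n=2$, $L=2$, $\beta=1/2$ and $\alpha=0.1$. They increase along each row and down each column, as Theorem 4 predicts.

**Table 2.** Rates from (16), rounded to five decimals. Gradient descent has rate $0.9$.

| $n_c$ | GTA-1 | GTA-2 | GTA-3 |
|---|---|---|---|
| $1$ | 0.89250 | 0.89660 | 0.89837 |
| $2$ | 0.89749 | 0.89940 | 0.89985 |
| $\infty$ | 0.89873 | 0.90000 | 0.90000 |

The same family shows that the factor two in (4) cannot be reduced. Take $n_c=1$, $b=1/5$ and $1-\beta=2(a+\sqrt{ab})$, and let $n\to\infty$. By (16), the ratio $\theta=s_*/a\in[1,2]$ satisfies $\theta=1+(1/4+o(1))\theta^2$. Hence $\theta\to2$.

## 5 Final Remarks

Below an asymptotically sharp step size threshold, the true rates of the three gradient tracking methods are ordered opposite to their bounds, and gradient descent is the slowest member of the family. In that range, additional communication can improve the asymptotic rate only through a change of step size. Just beyond the threshold, a single extra communication step can cost a factor of order $\sqrt\kappa$, even after retuning.

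These results concern asymptotic rates and make no claim about transients. In particular, the problems in Theorem 9 have a dominant eigenvalue of high multiplicity, and by Theorem 6 their dimension must be $\Omega(\sqrt\kappa)$. We do not claim that their rate is robust to perturbations of the data. Two questions remain open: whether the factor $2n-1$ in Theorem 6 can be replaced by an absolute constant on all networks, and what the sharp threshold for the reversal is when $n_g>1$.

## References

[1] N. I. Akhiezer. *The Classical Moment Problem and Some Related Questions in Analysis*. Oliver and Boyd, 1965.

[2] A. S. Berahas, R. Bollapragada, and S. Gupta. Balancing communication and computation in gradient tracking algorithms for decentralized optimization. arXiv:2303.14289, 2023.

[3] Z. Chen, Z. Wang, and Y. Wang. Accelerating optimization and machine learning through decentralization. arXiv:2604.19518, 2026.

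[4] P. Di Lorenzo and G. Scutari. NEXT: In-network nonconvex optimization. *IEEE Trans. Signal Inf. Process. Netw.*, 2:120–136, 2016.

[5] V. Druskin, S. Güttel, and L. Knizhnerman. Near-optimal perfectly matched layers for indefinite Helmholtz problems. *SIAM Review*, 58:90–116, 2016.

[6] R. J. Duffin. A minimax theory for overdamped networks. *J. Rational Mech. Anal.*, 4:221–233, 1955.

[7] T. Kato. *Perturbation Theory for Linear Operators*. Springer, second edition, 1976.

[8] A. Koloskova, T. Lin, and S. U. Stich. An improved analysis of gradient tracking for decentralized machine learning. In *NeurIPS*, 2021.

[9] A. Nedić, A. Olshevsky, W. Shi, and C. A. Uribe. Geometrically convergent distributed optimization with uncoordinated step-sizes. In *American Control Conference*, 2017.

[10] A. Nedić, A. Olshevsky, and W. Shi. Achieving geometric convergence for distributed optimization over time-varying graphs. *SIAM J. Optim.*, 27:2597–2633, 2017.

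[11] J. M. Ortega and W. C. Rheinboldt. *Iterative Solution of Nonlinear Equations in Several Variables*. Academic Press, 1970.

[12] Q. Tian, L. Chai, and J. Xu. Exact worst-case convergence rates of distributed gradient tracking methods. arXiv:2607.23601, 2026.

[13] K. Veselić. On linear vibrational systems with one dimensional damping. *Applicable Analysis*, 29:1–18, 1988.

[14] Y. Wang, L. Ballotta, R. Carli, A. Iannelli, X. Cao, and L. Schenato. Adaptive stepsizes with certified convergence in distributed gradient tracking with quadratic costs. arXiv:2608.03548, 2026.

[15] Z. Wang and Y. Wang. Local updates in distributed optimization: Provable acceleration and topology effects. arXiv:2601.03442, 2026.

[16] T. Wu, Z. Li, and Y. Sun. The effectiveness of local updates for decentralized learning under data heterogeneity. arXiv:2403.15654, 2024.

[17] J. Xu, S. Zhu, Y. C. Soh, and L. Xie. Augmented distributed gradient methods for multi-agent optimization under uncoordinated constant stepsizes. In *IEEE Conference on Decision and Control*, 2015.
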